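# Sharp bounds for the asymptotic error constant of elementary secant-type methods of order $1+\sqrt3$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Secant-type methods that use $f$ and $f'$ at the two latest iterates reach order $1+\sqrt3$, with errors $e_{n+1}=\kappa_ne_n^2e_{n-1}^2$. For Hermite interpolation $\kappa_n$ tends to $C_4=f^{(4)}(\alpha)/(24f'(\alpha))$. We determine how far this coefficient can be reduced, with the same data, by stationary methods that choose their own second starting point and are elementary (definable in the real exponential field). We take the worst case over $|C_4|\le M$, allowing finitely many exceptional values of $C_4$. Among methods having an order at least $1+\sqrt3$ with a finite nonzero asymptotic error constant, the infimum of the worst value of $\lim|\kappa_n|$ is $2\sqrt3M/(4+\sqrt2)\approx0.6398M$. If $\kappa_n$ itself must converge, the infimum is $\sqrt3M/2$. Both lower bounds hold already for entire functions. If $|\kappa_n|$ may oscillate, its upper limit can be made arbitrarily small.

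*Mathematics Subject Classification:* 65H05, 41A25, 03C64.

*Key words and phrases:* Secant-type methods; Simple root; Asymptotic error constant; Lower bound; O-minimal structure.

## 1 Introduction

An iteration for a simple root $\alpha$ of $f(x)=0$ can be accelerated at no cost in evaluations by reusing the data of the preceding step. Thukral [7] proposed secant-type methods of order $1+\sqrt3$ that use $f$ and $f'$ at $x_{n-1}$ and $x_n$ and obtain $x_1$ by a Newton step. In the notation

$$e_n=x_n-\alpha,\qquad C_j=\frac{f^{(j)}(\alpha)}{j!\,f'(\alpha)},$$

the error equation displayed in [7, (32)] is $e_{n+1}=C_2^3e_n^2e_{n-1}^2+\cdots$. It contains no fourth derivative. By contrast, the classical Hermite iteration [8] on the same data satisfies

$$e_{n+1}=(C_4+o(1))\,e_n^2e_{n-1}^2. \tag{1}$$

The order attainable from given data has been studied extensively [1, 9, 12]. We ask instead how much of the term $C_4$ can be removed. It may seem that none can, since adding a multiple of $(x-x_{n-1})^2(x-x_n)^2$ to $f$ changes $C_4$ without changing the data. However, the two iterates were produced by the method, and their relative size carries information about $C_4$.

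We use this information to replace $C_4$ in (1) by $cC_4$, for any $c>\sqrt3/2$. If a bound $|C_4|\le M$ is known and the errors may alternate in sign, the worst-case factor can be brought arbitrarily close to $2\sqrt3/(4+\sqrt2)$. Our main result is that both factors are best possible among stationary elementary methods of order at least $1+\sqrt3$ that possess an asymptotic error constant. The proof also shows that no elementary method on these data has the coefficient $C_2^3$ for all functions.

Section 2 fixes the class of methods. Section 3 constructs the new iterations, and Section 4 proves the matching lower bounds. Sections 5 and 6 compare the results with the established methods.

## 2 Preliminaries

Throughout, $p=1+\sqrt3$ and $q=1-\sqrt3$, so that $p+q=2$ and $pq=-2$.

**Definition 1:** A sequence $x_n\to\alpha$ with all $x_n\ne\alpha$ has *order* $r>1$ if $|e_{n+1}|/|e_n|^r$ tends to a limit $\zeta\in(0,\infty)$, the *asymptotic error constant*.

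**Definition 2:** Put $\kappa_n=e_{n+1}/(e_n^2e_{n-1}^2)$. The *error coefficient* is $\lim|\kappa_n|$, when this limit exists.

The ratios $\rho_n=|e_n|/|e_{n-1}|^p$ satisfy $\rho_{n+1}=|\kappa_n|\rho_n^q$. Since $|q|<1$, the order is $p$ exactly when the error coefficient exists and is finite and positive. It then equals $\zeta^{\sqrt3}$. If the order is $r>p$, then

$$|\kappa_n|=O\big(|e_{n+1}|^{1-2/r-2/r^2}\big). \tag{2}$$

The exponent is positive, so the error coefficient is zero.

**Definition 3:** A set or function is *elementary* if it is definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. An *elementary two-point method* has the form

$$x_1=S(x_0,f(x_0),f'(x_0)),\qquad x_{n+1}=\Phi\big(x_{n-1},f(x_{n-1}),f'(x_{n-1}),x_n,f(x_n),f'(x_n)\big),$$

with $S$ and $\Phi$ elementary. We assign the value $0$ wherever a formula is undefined.

This covers every finite formula built from arithmetic operations, real powers, exponentials, logarithms, roots of polynomials and case distinctions. In particular it covers the schemes proposed in [7]. Continuity is not assumed. The restriction serves to exclude the well-known device of hiding old data in the digits of an iterate.

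**Definition 4:** Let $M>0$. A method *guarantees $W$ for $M$* if the following holds apart from finitely many exceptional values of $C_4$. For every $f$ of class $C^5$ near a simple root $\alpha$ with $|C_4|\le M$, and every $x_0\neq\alpha$ sufficiently close to $\alpha$, the iterates have an order $r\ge p$ and error coefficient at most $W$. The guarantee is *signed* if $\kappa_n$ converges in all these runs.

By Wilkie's theorem [11], the real exponential field is o-minimal. We use the following standard consequences [5].

- Closures, projections, derivatives and pointwise limits of elementary objects are elementary.
- An elementary set with empty interior is nowhere dense and has measure zero. The boundary of an elementary set is such a set. Also $\dim(\overline A\setminus A)<\dim A$ for nonempty elementary $A$.
- A nowhere dense elementary subset of $\mathbb R^{d+1}$ has finite fibres over all points outside a nowhere dense subset of $\mathbb R^d$. In any elementary family, the finite fibres have bounded cardinality.
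- An elementary function on an open set is $C^2$ on a dense open elementary subset. In one variable, it is constant or strictly monotone on each of finitely many intervals that partition its domain.

## 3 Development of the methods and convergence analysis

Let $H_n$ be the polynomial of degree at most three that matches $f$ and $f'$ at $x_{n-1}$ and $x_n$. Let $z_n$ be its real zero nearest to $x_n$. The interpolation remainder gives

$$-H_n(\alpha)=f[\alpha,x_{n-1},x_{n-1},x_n,x_n]\,e_n^2e_{n-1}^2.$$

Hence, for $f\in C^5$ and small $|e_n|<|e_{n-1}|$,

$$z_n-\alpha=(C_4+O(e_{n-1}))\,e_n^2e_{n-1}^2. \tag{3}$$

The following quantities are computable from the data:

$$u_n=\frac{f(x_n)}{f'(x_n)}=e_n(1+O(e_n)),\qquad s_n=\operatorname{sgn}u_n,\qquad T_n=\frac{|u_n|}{|u_{n-1}|^p}.$$

The new methods read an estimate $K_n$ of $C_4$ from $T_n$ and subtract the error that it predicts. They then add a deliberate error, which records the estimate for the next step.

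A method is specified by a number $b\ge0$, two functions $A_+,A_-$ and a reading rule. It starts with $x_1=x_0-u_0/2$. If $|u_n|>u_{n-1}^2$, it takes

$$x_{n+1}=z_n+b\,u_n^2u_{n-1}^2. \tag{4}$$

Otherwise it takes

$$x_{n+1}=z_n-K_nu_n^2u_{n-1}^2+\varepsilon_nA_{\varepsilon_n}(K_n)\,|u_n|^p, \tag{5}$$

where $K_n$ and the sign $\varepsilon_n$ are chosen as follows.

(a) If $|u_n|<|u_{n-1}|^3$, then $K_n=u_n/(4u_{n-1}^4)-b$. The sign $\varepsilon_n$ is $+$ if $K_n>b$ and $-$ otherwise.

(b) In the remaining case, $K_n$ is given by the reading rule and $\varepsilon_n=s_{n-1}$.

The *first family* has parameters $b\ge0$, $0<k<2/\sqrt3$ and $0<k'<\sqrt{2/3}$. It uses $A_+=A_-=w^{1/\sqrt3}$, where

$$w(K)=\begin{cases}(|K|-b)/k,&|K|>b,\\ (K+b)/k',&|K|\le b,\end{cases} \tag{6}$$

and the reading rule

$$K_n=\begin{cases}b+kT_n^{\sqrt3},&s_{n-1}=s_n=+,\\ -b-kT_n^{\sqrt3},&s_{n-1}=s_n=-,\\ -b+k'T_n^{\sqrt3},&s_{n-1}\ne s_n.\end{cases} \tag{7}$$

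The *second family* has parameters $M>0$ and $0<\eta<1$. It uses

$$b=2M,\qquad A_+(K)=e^{(K+M)/\eta},\qquad A_-(K)=(A_+(K)/\eta)^{1/q},$$

and reads $K_n$ from the equation $A_{s_n}(K_n)=T_n$.

Both families consist of elementary two-point methods.

**Theorem 1:** *Let $f$ be $C^5$ near a simple root $\alpha$, and let $x_0\ne\alpha$ be sufficiently close to $\alpha$.*

*(i) If $C_4\ne\pm b$, a method of the first family has order $1+\sqrt3$ and error coefficient $w(C_4)$. If $|C_4|>b$, then $\kappa_n\to\operatorname{sgn}(C_4)\,w(C_4)$.*

*(ii) If $|C_4|\le M$, a method of the second family converges to $\alpha$, and $0<\liminf|\kappa_n|<\limsup|\kappa_n|=\eta$.*

**Proof:** Since $u_n^2u_{n-1}^2=T_n^q|u_n|^p$, equations (3) and (5) give

$$\frac{e_{n+1}}{|u_n|^p}=\varepsilon_nA_{\varepsilon_n}(K_n)+\big(C_4-K_n+O(e_{n-1})\big)T_n^q. \tag{8}$$

We first follow the initial steps as $x_0\to\alpha$. We have $e_1=\frac12e_0(1+O(e_0))$. Thus (4) applies at $n=1$ and gives

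$$e_2=4\big(C_4+b+O(e_0)\big)e_1^4,\qquad C_4+b\ne0.$$

Rule (a) therefore applies at $n=2$, and $K_2=C_4+O(e_0)$. The last term of (8) is then $O(|e_0|^{11-4p})$, which tends to zero because $4p<11$. Hence $s_3=\varepsilon_2$ and $T_3\to A_{\varepsilon_2}(C_4)>0$.

The pair $(s_2,s_3)$ is $(+,+)$ if $C_4>b$, is $(-,-)$ if $C_4<-b$, and is $(+,-)$ if $|C_4|<b$. In each case the reading rule is the local inverse of $A_{s_3}$ at $C_4$. Thus $K_3\to C_4$.

Now suppose that the signs have followed this constant or alternating pattern up to step $n$, that $e_{n-1}$ is small, and that $T_n=A_{s_n}(K_n)$ with $K_n$ close to $C_4$. Rule (b) applies, because $2<p<3$. By (8), $s_{n+1}=\varepsilon_n=s_{n-1}$, so the pattern continues. Writing $s=s_n$ and $\varepsilon=\varepsilon_n$, we obtain

$$A_\varepsilon(K_{n+1})=A_\varepsilon(K_n)+\varepsilon(C_4-K_n)A_s(K_n)^q+O(e_{n-1}).$$

Thus $K_{n+1}=h(K_n)+O(e_{n-1})$, where $h$ is smooth, depends only on $s$ and $\varepsilon$, and satisfies

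$$h(C_4)=C_4,\qquad h'(C_4)=1-\varepsilon\,\frac{A_s(C_4)^q}{A_\varepsilon'(C_4)}.$$

For the first family this derivative is $1-\varepsilon\sqrt3/w'(C_4)$. Its product over two consecutive steps is $(1-\sqrt3k)^2$ if $|C_4|>b$, and $1-3k'^2$ if $|C_4|<b$. For the second family the product is zero, since $A_+'=A_-^q$. In every case the product has modulus below one.

Consequently there are $\delta>0$ and $\varrho<1$ such that, if $|K_n-C_4|\le\delta$ and $e_{n-1}$ is small, the next two steps are of the kind just described and

$$|K_{n+2}-C_4|\le\varrho|K_n-C_4|+O(e_{n-1}).$$

For $x_0$ close enough to $\alpha$, this holds for all odd $n\ge3$ by induction. Indeed, the $T_n$ stay between positive constants, so each step at least halves the error. It follows that $x_n\to\alpha$ and $K_n\to C_4$. By (8),

$$\kappa_n=\varepsilon_n\frac{A_{\varepsilon_n}(C_4)}{A_{s_n}(C_4)^q}+o(1).$$

For the first family the main term is $\varepsilon_nw(C_4)$. For the second, its modulus alternates between $\eta$ and $\eta^{p/2}A_+(C_4)^{1/q-q}$. The latter number lies in $(0,\eta)$, because $A_+(C_4)\ge1$ and $1/q<q$. ∎

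**Corollary 1:** *With $b=0$, the first family gives the signed guarantee $M/k$ for every $M$. With $b=k'M/(2k+k')$, it guarantees $2M/(2k+k')$ for $M$.*

This is immediate from (6). As $k$ and $k'$ approach their upper limits, the two guarantees tend to $\sqrt3M/2$ and $2\sqrt3M/(4+\sqrt2)$ respectively.

**Remark 1:** For $b=0$ and $k=8/7$, the steps with $n\ge3$ reduce to

$$x_{n+1}=z_n-\frac17\,u_n\left|\frac{u_n}{u_{n-1}}\right|^{1+\sqrt3}. \tag{9}$$

Whenever $C_4\ne0$, the error equation is $e_{n+1}=(\frac78C_4+o(1))e_n^2e_{n-1}^2$.

## 4 Optimality of the methods

**Theorem 2:** *If an elementary two-point method guarantees $W$ for $M$, then*

$$W\ge\frac{2\sqrt3}{4+\sqrt2}\,M.$$

*If the guarantee is signed, then $W\ge\frac{\sqrt3}{2}M$. Both statements remain true if the guarantee is required only for real entire functions.*

We shall show that a limiting pattern of errors must be stable if it is to occur for a typical function. Stability restricts the range of $C_4$ that can be served by a given range of error coefficients. The method is fixed throughout this section.

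### 4.1 Two auxiliary lemmas

In the next lemma, a constant sign may be positive, negative or zero.

**Lemma 1:** *Let $h(\xi,\theta)$ be elementary on $\mathbb R^d\times(0,1)$. Every point outside a nowhere dense elementary subset of $\mathbb R^d$ has a closed box neighbourhood $B$ and a $\delta>0$ with the following properties. The function $h$ is $C^1$ near $B\times(0,\delta]$, and it and its first derivatives have constant signs on this set. As $\theta\to0$, either $|h|\to\infty$ uniformly on $B$, or*

$$h(\cdot,\theta)\to h^0\ \text{ in }C^1(B),\qquad \theta h_\theta\to0\ \text{ uniformly on }B,$$

*where $h^0$ has constant sign.*

We call these points *regular* for $h$.

**Proof:** Let $A\subset\mathbb R^d\times(0,1)$ be elementary. Its relative boundary has dimension at most $d$, so the closure of that boundary meets $\theta=0$ in dimension less than $d$. Away from this intersection, a small set $B\times(0,\delta]$ lies entirely inside or entirely outside $A$.

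Let $j$ denote any of the functions $h$, $h_{\xi_i}$ and $\theta h_\theta$. Apply the observation to a dense open set on which $h$ is $C^2$, and to the sign sets of $j$ and $j_\theta$. Then $j$ converges monotonically to an elementary limit with values in $[-\infty,\infty]$. After removal of a further nowhere dense set, this limit is locally either identically infinite, or continuous and of constant sign. By Dini's theorem the convergence is locally uniform.

If the limit of $h$ is finite, then $h$ is bounded. Thus $h_{\xi_i}$ cannot tend uniformly to infinity on a box. Nor can $\theta h_\theta$ have a nonzero limit, since $\int_0 d\theta/\theta$ diverges. ∎

Let $\mathcal E$ be the set of real entire functions with $f'>0$ on $[-1,1]$ and $f(-1)<0<f(1)$. Under locally uniform convergence it is an open subset of a Fréchet space, and hence a Baire space. We write $\alpha$ for the root of $f\in\mathcal E$ in $(-1,1)$.

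**Lemma 2:** *Fix $x_0$ and $N$. Every nonempty open subset of $\mathcal E$ contains a nonempty open set on which $x_0,\dots,x_N$ depend continuously on $f$.*

**Proof:** List the distinct points among $x_0,\dots,x_N$ in order of appearance. Complete the list to $\hat x_0,\dots,\hat x_N$ with dummy points $\hat x_i=1+\max_{j<i}\hat x_j$, and put $d_i=(f(\hat x_i),f'(\hat x_i))$. Each $\hat x_i$ is an elementary function of $d_0,\dots,d_{i-1}$, defined for arbitrary data. Also $x_0,\dots,x_N$ are elementary functions of $d_0,\dots,d_N$.

Suppose that, on some open set of functions, the formulas for $\hat x_0,\dots,\hat x_i$ are evaluated only in open sets where they are continuous. Then $f\mapsto(d_0,\dots,d_i)$ is continuous there. It is also an open map: nearby data determine nearby distinct points, and are realised at those points by adding a small Hermite polynomial to $f$.

The next formula is continuous on a dense open set of data, whose preimage is therefore open and nonempty. Induction on $i$, followed by the same argument for $x_0,\dots,x_N$, proves the lemma. ∎

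### 4.2 The error equation and its sign cycles

For $f\in\mathcal E$, let $F$ be the inverse of $f|_{[-1,1]}$, and write

$$F(y)=a_0+a_1y+a_2y^2+a_3y^3+ty^4+\cdots,\qquad a=(a_0,a_1,a_2,a_3).$$

We call $(a,t)$ the *jet* of $f$. It depends continuously on $f$. Every jet with $|a_0|<1$ and $a_1>0$ occurs, as is seen by taking $f'$ to be the exponential of a cubic. The numbers $C_2$ and $C_3$ depend only on $a$, and reversion of the series gives

$$C_4=-t/a_1^4+5C_2C_3-5C_2^3. \tag{10}$$

Put $y_n=f(x_n)$. Let $P_n$ be the cubic Hermite interpolant of $F$ at $y_{n-1},y_n$, identified with its vector of coefficients. The data of step $n$ are equivalent to $(P_n,y_{n-1},y_n)$. Hence there is an elementary function $g$, depending only on $\Phi$, such that

$$x_{n+1}=P_n(0)+g_ny_{n-1}^2y_n^2,\qquad g_n=g(P_n,y_{n-1},y_n).$$

Here and below we consider iterates in $[-1,1]$ with small, distinct, nonzero residuals. Define

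$$\tau_n=F[0,y_{n-1},y_{n-1},y_n,y_n],\qquad \beta_n=F[0,y_{n+1}]>0,\qquad D_n=g_n-\tau_n.$$

The interpolation remainder gives the exact error equation

$$e_{n+1}=\beta_ny_{n+1}=D_ny_{n-1}^2y_n^2. \tag{11}$$

In the variables

$$\theta_n=\frac1{\log(1/|y_n|)},\qquad L_n=\log\frac{|y_n|}{|y_{n-1}|^p}=\frac p{\theta_{n-1}}-\frac1{\theta_n}, \tag{12}$$

it becomes

$$L_{n+1}=qL_n+\log|D_n|-\log\beta_n. \tag{13}$$

Along a convergent run, $P_n\to a$, $\tau_n\to t$ and $\beta_n\to a_1$. If the order is $p$, then $L_n$ has a limit $L$, and

$$|D_n|\to\omega:=a_1e^{\sqrt3L}=a_1^4\lim|\kappa_n|. \tag{14}$$

For each of the four sign pairs $\sigma$ of $(y_{n-1},y_n)$, the change of variables (12) gives an elementary function $G_\sigma$ with

$$g_n=G_\sigma(P_n,L_n,\theta_n).$$

Wherever its limit $G_\sigma^0$ at $\theta=0$ is finite, put

$$t_{\sigma\varepsilon}(a,L)=G_\sigma^0(a,L)-\varepsilon a_1e^{\sqrt3L},\qquad\varepsilon=\pm. \tag{15}$$

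Let $Z\subset\mathbb R^5$ be a closed, nowhere dense elementary set containing the nonregular points of each $G_\sigma$ and the boundaries of all sets $\{t_{\sigma\varepsilon}=t_{\sigma'\varepsilon'}\}$. Two functions (15) that agree at a point outside $Z$ then agree near that point.

Consider a run of order $p$ with $(a,L)\notin Z$. If the pair $\sigma$ is followed infinitely often by the sign $\varepsilon$, then (11) and (14) give $t=t_{\sigma\varepsilon}(a,L)$. For given $\sigma$, at most one $\varepsilon$ satisfies this equation. The signs therefore eventually follow a *cycle* in which no pair is repeated. There are six such cycles:

$$(+),\quad(-),\quad(+-),\quad(++-),\quad(+--),\quad(++--).$$

Fix $a$, and use $\omega=a_1e^{\sqrt3L}$ as the variable in place of $L$. Suppose that $(a,L)\notin Z$ and that the functions (15) belonging to a cycle $\Gamma$ are all finite and equal there. Denote their common local value by $t_\Gamma(\omega)$, and put $\lambda_\Gamma=-\sqrt3\,t_\Gamma'(\omega)$.

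The linearisation of (13) in $L_n$ has the multiplier

$$\mu_n=q+\frac{\partial_LG_\sigma(P_n,L_n,\theta_n)}{D_n}. \tag{16}$$

By (15), $\partial_LG_\sigma^0=\sqrt3\,\omega\,(t_\Gamma'+\varepsilon)$. Thus, along the run, $\mu_n=1-\varepsilon\lambda_\Gamma+o(1)$ at steps producing the sign $\varepsilon$. We call $\Gamma$ *stable at $\omega$* if $t_\Gamma(\omega)$ is defined as above and

$$\Big|\prod_{\varepsilon\in\Gamma}(1-\varepsilon\lambda_\Gamma)\Big|\le1, \tag{17}$$

where the product is taken over one period.

**Lemma 3:** *Fix $a$ and $\Omega\geq0$. The values $t_\Gamma(\omega)$, with $0<\omega\le\Omega$ and $\Gamma$ stable at $\omega$, form a set of measure at most $(4+\sqrt2)\Omega/\sqrt3$. For the two constant cycles alone, the bound is $4\Omega/\sqrt3$.*

**Proof:** Condition (17) implies the following restrictions.

| Cycle | Product in (17) | Restriction |
|---|---|---|
| $(+)$ | $1-\lambda$ | $0\le\lambda\le2$ |
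| $(-)$ | $1+\lambda$ | $-2\le\lambda\le0$ |
| $(+-)$ | $1-\lambda^2$ | $-\sqrt2\le\lambda\le\sqrt2$ |
| $(++--)$ | $(1-\lambda^2)^2$ | $-\sqrt2\le\lambda\le\sqrt2$ |
| $(++-)$ | $(1-\lambda)^2(1+\lambda)$ | $-\sqrt2<\lambda<\sqrt3$ |
| $(+--)$ | $(1-\lambda)(1+\lambda)^2$ | $-\sqrt3<\lambda<\sqrt2$ |

Suppose that two different cycles are stable at $\omega$ and share a sign pair. Then they continue some common pair $\sigma$ with opposite signs. Since $t_{\sigma-}-t_{\sigma+}=2\omega$, their values of $\lambda$ differ by exactly $2\sqrt3$.

This is impossible for two nonconstant cycles, because both have $|\lambda|<\sqrt3$. The cycle $(+)$ shares a pair only with $(++-)$ and $(++--)$, and the difference is then at most $2+\sqrt2<2\sqrt3$. The cycle $(-)$ is treated in the same way. Hence cycles that are stable at the same $\omega$ have no pair in common.

Every nonconstant cycle contains the pair $(+,-)$, so at most one of them is stable. If that cycle is not $(+-)$, it also excludes a constant cycle, and $\sum|\lambda_\Gamma|\le2+\sqrt3$. In all cases, therefore,

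$$\sum_{\Gamma\text{ stable at }\omega}|\lambda_\Gamma|\le2+2+\sqrt2.$$

The measure of the image of a set under a $C^1$ function is at most the integral of the modulus of the derivative over that set. Integrating $|t_\Gamma'|=|\lambda_\Gamma|/\sqrt3$ gives both bounds. ∎

### 4.3 Typical runs are stable

**Lemma 4:** *There is a nowhere dense elementary set $\Sigma\subset\mathbb R^5$ such that, for each $x_0$, the following holds for all $f\in\mathcal E$ outside a meagre set. If $(a,t)\notin\Sigma$ and the iterates converge to $\alpha$ with an order $r\ge p$, then $r=p$, the signs eventually follow a cycle $\Gamma$ that is stable at the number $\omega$ of (14), and $t=t_\Gamma(\omega)$.*

**Proof:** *Step 1. The set $\Sigma$.* For a sign pair $\sigma=(\sigma_1,\sigma_2)$, consider the solutions $X\in(0,1)$ of

$$g(P,\sigma_1e^{-1/X},\sigma_2e^{-1/\theta})=c. \tag{18}$$

For fixed $(P,\theta)$, only finitely many $c$ give infinitely many solutions. The set $J_\sigma$ of such triples $(P,c,\theta)$ therefore has empty interior. Outside it, the number of solutions is bounded. Listing them in increasing order gives finitely many elementary *branches* $X(P,c,\theta)$. For each branch put $\Lambda=p/X-1/\theta$. We set $X=\Lambda=0$ where the branch is absent.

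Let $Z'$ be a nowhere dense elementary set of points $(P,c)$ containing

- the nonregular points of all the functions $X$, $X-\theta$ and $\Lambda$, and of the indicator functions of the $J_\sigma$;
- the boundaries of the sets $\{(P,c):(P,\Lambda^0(P,c))\in Z\}$.

Near a point outside $Z'$, and for small $\theta$, all solutions of (18) are given by positive $C^1$ branches. These satisfy $X_c\ne0$, because $X_c$ has constant sign and (18) makes $X$ injective in $c$.

Write $Z_a=\{L:(a,L)\in Z\}$. Let $\Sigma$ consist of the jets for which $Z_a$ is infinite, or $(a,t)\in Z'$, or $(a,t\pm a_1e^{\sqrt3L})\in Z'$ for some $L\in Z_a$ and some choice of sign. This set is elementary and has finite fibres over a dense set of $a$. Hence it is nowhere dense.

*Step 2. Runs that violate the conclusion.* Call $f$ *bad* if it satisfies the hypotheses of the implication but not its conclusion. By Section 4.2 there are three cases:

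(A) $r>p$;

(B) $r=p$ and $(a,L)\in Z$;

(C) $r=p$ and $(a,L)\notin Z$, but (17) fails.

In case (A), $(P_n,g_n)\to(a,t)$. In case (B), the limit points of $(P_n,g_n)$ are among $(a,t\pm\omega)$. All these points lie outside $Z'$. Thus, for large $n$,

$$\theta_{n-1}=X(P_n,g_n,\theta_n) \tag{19}$$

for one of finitely many branches.

A branch used infinitely often near a limit point $(a,c)$ has $X^0(a,c)=0$, so $X^0$ vanishes nearby. It also has $X_\theta>1$. Otherwise the constant sign of $X_\theta-1$ would give $X\le\theta$, contrary to $\theta_{n-1}>\theta_n$.

In both cases we claim that, along the run,

$$X_cD_n=o(\theta_{n+1}^2). \tag{20}$$

In case (A) this follows from (2), since $X_c$ is bounded. In case (B) we have $\Lambda(P_n,g_n,\theta_n)=L_n$, so $\Lambda^0(a,c)=L\in Z_a$. By the choice of $Z'$, the value $\Lambda^0(a,c')$ lies in the finite set $Z_a$ for all $c'$ near $c$. Hence $\Lambda_c^0(a,c)=0$. Now (20) follows from $\Lambda_c=-pX_c/X^2$ and $\theta_{n-1}/\theta_{n+1}\to p^2$.

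We next express these facts by countably many conditions. A *chart* is one of the following functions, restricted to a set $B\times(0,\delta]$ with rational endpoints on which Lemma 1 holds with a finite limit:

- a function $G_\sigma$ (a *forward chart*);
- a positive branch $X$ for a pair $\sigma$, with $X_c\neq0$ and $X_\theta>1$ (a *backward chart*).

Step $n$ *lies in* the chart if its sign pair is $\sigma$, if $\theta_n\le\delta$, and if $(P_n,L_n)\in B$ in the forward case, or $(P_n,g_n)\in B$ and (19) holds in the backward case.

For each bad $f$ there are positive integers $N,R$ and a finite list of charts such that, for all $n\ge N$,

$$x_{n-1}\in[-1,1],\qquad0<\theta_{n-1}\le\tfrac12,\qquad\tfrac52\le\theta_{n-1}/\theta_n\le R, \tag{21}$$

and step $n$ lies in a listed chart. In cases (A) and (B) the charts are backward, and

$$|X_cD_n|\le\theta_{n+1}^2/10. \tag{22}$$

In case (C) they are forward. Since every period divides $12$, we may then require

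$$|D_n|\ge1/R,\qquad|\mu_n\mu_{n+1}\cdots\mu_{n+11}|\ge1+1/R. \tag{23}$$

*Step 3. Passage to an open set.* Suppose that the bad functions do not form a meagre set. Then, for one of these countably many systems of conditions, the bad functions satisfying it are dense in a nonempty open set $V$. By Lemma 2 we may assume that $x_0,\dots,x_N$ are continuous on $V$. After shrinking $V$ about a bad function, we may also assume that none of them equals $\alpha$.

Let $f_j\to f$ in $V$, where each $f_j$ satisfies the conditions. Suppose that the iterates up to $x_n$, with $n\ge N$, converge to those of $f$. By (21), the limits of $y_{n-1}$ and $y_n$ are distinct and nonzero, so $P_n$ converges.

The values $g_n(f_j)$ are bounded. Take any subsequence on which the chart is fixed and $g_n(f_j)\to c$. In a forward chart, continuity gives $c=g_n(f)$. In a backward chart, the limit of (19) is $\theta_{n-1}=X(P_n,c,\theta_n)$, and (18) again gives $c=g_n(f)$. Hence $x_{n+1}(f_j)\to x_{n+1}(f)$.

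By induction all iterates converge, and the conditions pass to the limit. Therefore every $f\in V$ satisfies the conditions, and every iterate is continuous on $V$.

*Step 4. A perturbation.* Fix $f\in V$ and a large $m>N$. The interval $I=F([-2|y_m|,2|y_m|])$ contains none of $x_0,\dots,x_{m-1}$. Put $\Pi(x)=\prod_{i<m}(x-x_i)^2$. By polynomial approximation of $1/\Pi$, choose a polynomial $Q$ with $\|\Pi Q-1\|_{C^5(I)}\le\frac12$. Set

$$\varphi(x)=(x-x_m)^2\,\Pi(x)Q(x),\qquad f_\nu=f+\nu\varphi,\qquad0\le\nu\le\nu_0.$$

Choose $\nu_0>0$ so small that $f_\nu\in V$, that $f_\nu'\ge\frac12f'$ on $[-1,1]$, and that the inverse $F_\nu$ maps $[-|y_m|,|y_m|]$ into $I$; we also take $\nu_0\le1$. The points $x_0,\dots,x_{m+1}$ and the residual $y_m$ do not depend on $\nu$.

All later iterates are $C^1$ in $\nu$, by induction. Their signs are constant by continuity, so this is immediate for forward charts. For backward charts, the branch in (19) is locally constant in $\nu$, because different positive branches have disjoint graphs. The implicit function theorem then applies, since $X_c\ne0$.

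Let a dot denote $d/d\nu$. Below, the constants in $O(\cdot)$ are independent of $m$, of $n>m$ and of $\nu$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $n>m$ and $\nu$.

The norm of $\varphi$ in $C^5(I)$ is bounded independently of $m$, and $\partial_\nu F_\nu=-\varphi(F_\nu)F_\nu'$. Thus $F_\nu$ is bounded in $C^5$ and $\partial_\nu F_\nu$ is bounded in $C^4$ on $[-|y_m|,|y_m|]$. Differentiation of the divided differences gives

$$|\dot P_n|+|\dot\tau_n|+|\dot\beta_n/\beta_n|=O\big(1+|\dot y_{n-1}|+|\dot y_n|+|\dot y_{n+1}|\big),\qquad\dot y_j=\frac{y_j}{\theta_j^2}\,\dot\theta_j. \tag{24}$$

Here $y_j/\theta_j^2=o(1)$ for $j\ge m$.

We have $\dot y_{m+1}=\varphi(x_{m+1})$, whose modulus is at least a fixed positive multiple of $y_m^2$. By (21), $y_m^2\ge|y_{m+1}|^{4/5}$. Consequently, uniformly in $\nu$,

$$\dot\theta_m=0,\qquad|\dot\theta_{m+1}|\to\infty,\qquad|\dot L_{m+1}|\to\infty\qquad(m\to\infty). \tag{25}$$

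*Step 5. Backward charts.* Differentiating (19) and (11), we obtain

$$\dot\theta_{n-1}=X_\theta\dot\theta_n+X_P\cdot\dot P_n+X_c\dot\tau_n+X_cD_n\left(\frac{\dot\beta_n}{\beta_n}+\frac{\dot\theta_{n+1}}{\theta_{n+1}^2}-\frac{2\dot\theta_n}{\theta_n^2}-\frac{2\dot\theta_{n-1}}{\theta_{n-1}^2}\right).$$

The derivatives $X_P$ and $X_c$ are bounded, and $X_\theta>1$. Hence (21), (22) and (24) give

$$|\dot\theta_n|\le|\dot\theta_{n-1}|+\big(\tfrac1{10}+o(1)\big)\big(|\dot\theta_{n-1}|+|\dot\theta_n|+|\dot\theta_{n+1}|\big)+O(1).$$

If $m$ and $|\dot\theta_n|$ are large and $|\dot\theta_n|\ge2|\dot\theta_{n-1}|$, this forces $|\dot\theta_{n+1}|\ge2|\dot\theta_n|$. By (25), the induction starts at $n=m+1$ once $m$ is large enough.

Fix such an $m$. Then $|\dot\theta_n|\to\infty$ uniformly on $[0,\nu_0]$ as $n\to\infty$. Since $0<\theta_n<1$, this contradicts the mean value theorem.

*Step 6. Forward charts.* Here $L_n$ and $\mu_n$ are bounded. Put $v_n=\dot\theta_n/\theta_n$. Differentiation of (12) gives

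$$v_{n+1}=(1+\theta_{n+1}L_{n+1})v_n+\theta_{n+1}\dot L_{n+1}. \tag{26}$$

Now differentiate (13). Using (23), (24) and the estimate $\theta\,\partial_\theta G_\sigma=o(1)$ from Lemma 1, we find

$$\dot L_{n+1}=\mu_n\dot L_n+o(1)\big(|v_{n-1}|+|v_n|+|v_{n+1}|\big)+O(1).$$

We eliminate $v_{n-1}$ and $v_{n+1}$ by (26) and obtain

$$\begin{pmatrix}\dot L_{n+1}\\ v_{n+1}\end{pmatrix}=\left[\begin{pmatrix}\mu_n&0\\0&1\end{pmatrix}+o(1)\right]\begin{pmatrix}\dot L_n\\ v_n\end{pmatrix}+O(1).$$

Apply this twelve times and use (23). If $m$ and $|\dot L_n|$ are large and $|\dot L_n|\ge|v_n|$, then

$$|\dot L_{n+12}|\ge\Big(1+\frac1{2R}\Big)|\dot L_n|\ge|v_{n+12}|.$$

By (25) and (26), the induction starts at $n=m+1$ once $m$ is large enough. For such a fixed $m$, we have $|\dot L_{m+1+12j}|\to\infty$ uniformly on $[0,\nu_0]$ as $j\to\infty$. This contradicts the boundedness of $L_n$.

Hence the bad functions form a meagre set. ∎

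### 4.4 Proof of Theorem 2

Let $\mathcal O$ be the open set of jets with $|a_0|<1$ and $a_1>0$ for which $C_4$ lies in $(-M,M)$ and is not exceptional. Let $\mathcal T$ be the elementary set of jets with $t=t_\Gamma(\omega)$ for some $\omega\in(0,a_1^4W]$ and some cycle $\Gamma$ stable at $\omega$.

Suppose that $\mathcal O\setminus\mathcal T$ has interior points. Then there is a nonempty open set of functions in $\mathcal E$ whose jets lie in $\mathcal O\setminus(\mathcal T\cup\Sigma)$. By Baire's theorem, one of these functions avoids the meagre sets of Lemma 4 for all rational $x_0$. Start the method at a rational $x_0\ne\alpha$ sufficiently close to its root. The guarantee, Lemma 4 and (14) show that its jet lies in $\mathcal T$, a contradiction.

Thus the elementary set $\mathcal O\setminus\mathcal T$ has measure zero. By (10), the fibre of $\mathcal O$ over $a$ has length $2Ma_1^4$. Fubini's theorem and Lemma 3 give, for almost every $a$ with $|a_0|<1$ and $a_1>0$,

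$$2Ma_1^4\le\frac{4+\sqrt2}{\sqrt3}\,a_1^4W.$$

This is the first bound.

If the guarantee is signed, then $\kappa_n$ has a nonzero limit in each run of order $p$, so only the constant cycles occur. Restricting $\mathcal T$ to these cycles replaces $4+\sqrt2$ by $4$ and gives the second bound. Only entire functions have been used. ∎

**Corollary 2:** *No elementary two-point method satisfies $\kappa_n\to C_2^3$ for every real entire $f$ with a simple root at which $C_2\ne0$, and every sufficiently close $x_0\neq\alpha$.*

**Proof:** Such runs would have order $p$, and $\omega=a_1^4|C_2|^3$ would depend only on $a$. The jets allowed by Lemma 4 would then form an elementary set with at most six points over each $a$. This set is nowhere dense. Choosing $f$ as in Section 4.4, with $C_2\neq0$ and with its jet outside this set and $\Sigma$, gives a contradiction. ∎

**Remark 2:** Theorem 1(ii) shows that the existence of an asymptotic error constant cannot be dropped from Theorem 2. It is not enough that $|e_{n+1}|/|e_n|^p$ stays between two positive constants.

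## 5 The established methods

The direct Hermite iteration $x_{n+1}=z_n$ is one of Traub's interpolatory methods [8]. It has the limit $\kappa_n\to C_4$ and gives the guarantee $M$. Cassel [2] obtains the same limit from Chebyshev–Halley steps with an interpolated second derivative.

The inverse cubic iteration $x_{n+1}=P_n(0)$ has the limit $C_4-5C_2C_3+5C_2^3$; see [4] and [9, Corollary 3.4]. Cassel observes that the highest derivative enters the schemes he compares with a common coefficient, so that averaging them does not remove it. We know of no earlier method on these data with a proved guarantee below $M$.

The earlier optimality results concern the order or the rate. Brent, Winograd and Wolfe [1] prove the order bound $3$ when all past values of $f$ and $f'$ are kept. Woźniakowski [12] develops the theory of maximal order for stationary iterations. Wang, Chen and Xia [9] obtain the minimax error $\exp(-\Theta((1+\sqrt3)^n))$ for monotone concave functions of smoothness four. These results do not determine the asymptotic error constant.

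Several of our ingredients have precedents. Perturbations that preserve all previous evaluations, as in Step 4, go back to [1]. Wang, Kou and Gu [10] and Chen and Ma [3] correct a step by an error estimate drawn from earlier iterates, in order to raise its order to $1+\sqrt3$. The benefit of alternating signs is related to the principle that periodic feedback can enlarge a stability margin [6].

## 6 Numerical results

Table 1 illustrates the results for the test function $f(x)=\ln(1+x^2)+e^x\sin x$ of [7]. Here $\alpha=0$, $C_2=2$, $C_3=1/3$ and $C_4=-1/2$, and we take $M=1/2$ for the last column. The entries are exact values from the error equations; no floating-point experiments are reported.

**Table 1.** Guarantees and limiting coefficients.

| Method or bound | Guarantee $W/M$ | $\lim\kappa_n$ for the test function |
|---|---|---|
| Inverse cubic iteration | none | $217/6$ |
| Direct Hermite iteration | $1$ | $-1/2$ |
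| Method (9) | $7/8=0.8750$ | $-7/16$ |
| Lower bound, signed case | $\sqrt3/2\approx0.8660$ | |
| First family, $k=\frac87$, $k'=\frac45$, $b=\frac7{27}M$ | $35/54\approx0.6481$ | $-35/108$ |
| Lower bound, general case | $2\sqrt3/(4+\sqrt2)\approx0.6398$ | |

The gains are asymptotic. The initial steps in Theorem 1 rely on the small exponent $11-4p\approx0.072$, so the neighbourhood of starting points supplied by the proof may be very small.

## 7 Conclusion

An elementary two-point method can cancel part of the fourth-derivative term in its error without further evaluations or stored data. For methods of order at least $1+\sqrt3$ that have an asymptotic error constant, the infimum of the guarantees on $|C_4|\le M$ is exactly $2\sqrt3M/(4+\sqrt2)$. For signed guarantees it is exactly $\sqrt3M/2$. Both limits come from the stability of the sequence of error ratios, and neither survives if those ratios are allowed to oscillate.

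## References

[1] R. P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

[2] S. Cassel, Self-accelerating root search and optimisation methods based on rational interpolation, arXiv:2008.04338.

[3] L. Chen, Y. Ma, A new modified King–Werner method for solving nonlinear equations, Comput. Math. Appl. 62 (2011) 3700–3705.

[4] R. M. Corless, Inverse cubic iteration, arXiv:2007.06571.

[5] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[6] P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985) 1088–1096.

[7] R. Thukral, Further development of secant-type methods for solving nonlinear equations, Int. J. Adv. Math. 2018 (5) (2018) 45–53.

[8] J. F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, 1964.

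[9] J. Wang, H. Chen, Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.

[10] X. Wang, J. Kou, C. Gu, A new modified secant-like method for solving nonlinear equations, Comput. Math. Appl. 60 (2010) 1633–1638.

[11] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.

[12] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, SIAM J. Numer. Anal. 12 (1975) 121–135.
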